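\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}

\title{Box-Total Dual Integrality in Substitutable Quasilinear Markets with Integer Prices and No Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a trading network, agents sign bilateral contracts, each consisting of a trade and a price. We study the convex hull of the sets of trades that occur in trail-stable outcomes, when prices range over the integers, utilities are quasilinear, and valuations are fully substitutable and have no ties. We prove that this polytope is box-totally dual integral and has the integer decomposition property. We also compute an extended formulation of quadratic size from value oracles, with a number of operations polynomial in the number of trades alone. The proof shows that the bid and ask prices supporting stable outcomes form an L$^\natural$-convex set.
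Our result contains the box-total dual integrality of the stable marriage polytope. For bipartite graphs with strict preferences, it also applies to the polytopes of dominant matchings, popular maximum matchings, and popular perfect $b$-matchings.
\end{abstract}

\section{Introduction}

In many matching markets, the participants must agree on what to pay as well as on whom to deal with. Kelso and Crawford~\cite{KC} added salaries from a discrete scale to the model of Gale and Shapley~\cite{GS}, and showed that a stable outcome exists when workers are gross substitutes. Fleiner~\cite{Fleiner} and Hatfield and Milgrom~\cite{HM} described stable outcomes as fixed points of a monotone map. The theory was later carried over to supply chains by Ostrovsky~\cite{Ostrovsky}, and then to arbitrary trading networks~\cite{HKNOW13,FJTT,FJJT}. With real prices and quasilinear utilities, competitive equilibria maximize the total value, and discrete convex analysis explains their structure~\cite{Murota,CEV}. With integer prices and non-integer values, a stable outcome need not maximize the total value, and many different sets of trades may be stable. Stable marriage itself is an instance, in which every partnership is worth less than one unit of money.

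We study the convex hull of these sets of trades, which we call the \emph{stable trade polytope}. Our main question is whether it is \emph{box-totally dual integral} (box-TDI), that is, whether it yields integral min--max relations under arbitrary bounds on the variables. For stable marriage, Rothblum~\cite{Rothblum} described the polytope, and Kir\'aly and Pap~\cite{KP} showed that his system is totally dual integral. Barbato and Lancini~\cite{BL} recently proved box-TDIness, by combining an affine isomorphism with an order polytope~\cite{ACF} with a criterion of Chervet, Grappe, and Robert~\cite{CGR}. Fleiner, Frank, and Kir\'aly~\cite{FFK} had earlier obtained packing and covering theorems for bipartite stable matchings.

Polyhedral results are also known for more general choice functions~\cite{Fleiner,FZ}, but they use one variable for each contract. When contracts include prices, this causes two difficulties. The number of relevant contracts can be exponential in the encoding length of the values. Moreover, passing from contracts to trades means summing coordinates, which in general preserves neither box-TDIness nor the integer decomposition property.

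\paragraph{Contributions.}
We consider trading networks with $m$ trades, unrestricted integer prices, quasilinear utilities, and fully substitutable valuations without ties. The network may have directed cycles. Stability means trail stability, which is pairwise stability in a two-sided market. We prove that the stable trade polytope is box-TDI and has the integer decomposition property (Theorem~\ref{thm:main}), and we deduce packing and covering theorems (Corollary~\ref{cor:hoffman}). We then compute an extended formulation with $O(m^2)$ inequalities from value oracles in strongly polynomial time, counting rounding as one operation (Theorem~\ref{thm:algorithm}). Hence a stable set of trades of minimum cost can be found in a number of steps that does not depend on the range of the prices.

Several families of popular matchings in bipartite graphs with strict preferences are special cases. Faenza and Kavitha~\cite{FK} described the dominant matching polytope, and Kavitha~\cite{Kavitha} gave a compact extended formulation for popular maximum matchings. Kavitha and Makino~\cite{KM} showed how to optimize over popular perfect $b$-matchings. We prove that all three polytopes are box-TDI and have the integer decomposition property (Corollary~\ref{cor:popular}).

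The dominant matching polytope can have exponentially many facets~\cite{FK}, so in our setting there is no affine isomorphism with an order polytope in general. Instead, we give every trade a bid price and an ask price, which coincide if the trade is executed and differ by one otherwise. The counting argument of Alkan~\cite{Alkan} and Fleiner~\cite{Fleiner} shows that the stable price vectors form a lattice. The new point is that this argument still works after one of the two vectors is translated. As a result, the stable price vectors, for all stable sets of trades together, are the integer solutions of a single system of difference constraints.

\section{Preliminaries and notation}\label{sec:preliminaries}

\subsection*{Gross substitutes}
Let $\Omega$ be a finite set. For $\pi\in\R^\Omega$ and $Y\subseteq\Omega$, we write $\pi(Y)=\sum_{i\in Y}\pi(i)$, and $\chi^Y$ for the incidence vector of $Y$. The all-ones vector is $\one$, and $\vee$ and $\wedge$ are the componentwise maximum and minimum. We use a dummy element $0\notin\Omega$, with the conventions $\pi(0)=0$ and $Y+0=Y-0=Y$.

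A function $h:2^\Omega\to\R$ is \emph{M$^\natural$-concave} if, for all $Y,Z\subseteq\Omega$ and $i\in Y\setminus Z$, there is $j\in(Z\setminus Y)\cup\{0\}$ such that
\begin{equation}\label{eq:exchange}
h(Y)+h(Z)\le h(Y-i+j)+h(Z+i-j).
\end{equation}
This is equivalent to the gross substitutes condition~\cite{FY}. The class is closed under direct sums, and contains every sum of a linear function and a concave function of $|Y|$.

\begin{proposition}[Murota~\cite{Murota}, Murota and Shioura~\cite{MS}]\label{prp:M}
Let $h$ be M$^\natural$-concave and let $\pi\in\R^\Omega$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $|Y|>|Z|$, then \eqref{eq:exchange} holds with $j=0$ for some $i\in Y\setminus Z$.
\item A set $Y$ maximizes $h-\pi$ if and only if $\pi(i)-\pi(j)\le h(Y)-h(Y-i+j)$ for all $i\in Y\cup\{0\}$ and $j\in(\Omega\setminus Y)\cup\{0\}$.
\item The greedy algorithm maximizes $h-\pi$ with $O(|\Omega|^2)$ evaluations of $h$.
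\end{enumerate}
\end{proposition}

\subsection*{Trading networks}
Let $G=(V,E)$ be a finite digraph with $m$ arcs, without loops or isolated vertices. Parallel arcs are allowed. Vertices are \emph{agents} and arcs are \emph{trades}. The tail of a trade is its \emph{seller} and the head is its \emph{buyer}. We write $\delta^+(v)$ for the sales of $v$, $\delta^-(v)$ for its purchases, and $\delta(v)$ for their union.

A \emph{quasilinear trading network} $(G,f)$ gives each agent a \emph{valuation} $f_v:2^{\delta(v)}\to\R$. The utility of $v$ for executing $X\subseteq\delta(v)$ at prices $s$ is
\[
f_v(X)+s(X\cap\delta^+(v))-s(X\cap\delta^-(v)).
\]
The network is \emph{fully substitutable} if $Y\mapsto f_v(Y\triangle\delta^+(v))$ is M$^\natural$-concave for every $v$; see~\cite{HKNOW19} for equivalent definitions. It has \emph{no ties} if $f_v(X)-f_v(X')\notin\Z$ for every $v$ and all distinct $X,X'\subseteq\delta(v)$. This means that, at integer prices, no agent is indifferent between two different sets of trades.

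A \emph{contract} is a pair $(e,t)$ of a trade $e$ and a price $t\in\Z$. An \emph{outcome} $\A$ is a set of contracts with distinct trades, and $\A_v$ is the set of those involving $v$. The outcome is \emph{individually rational} if no agent $v$ prefers a proper subset of $\A_v$ to $\A_v$. Let $N$ be a set of contracts involving $v$ whose trades are distinct and not used by $\A$. We say that $v$ \emph{accepts} $N$ if its best subset of $\A_v\cup N$ contains $N$. A \emph{blocking trail} is a sequence $z_1,\dots,z_r$ of $r\ge1$ distinct contracts, on trades not used by $\A$, such that
\begin{itemize}[nosep]
\item the seller of $z_1$ accepts $\{z_1\}$;
\item for $i<r$, the buyer of $z_i$ is the seller of $z_{i+1}$ and accepts $\{z_i,z_{i+1}\}$;
\item the buyer of $z_r$ accepts $\{z_r\}$.
\end{itemize}
Excluding the trades of $\A$ loses nothing, since a new price for such a trade is refused by one of its two parties. An outcome is \emph{stable} if it is individually rational and has no blocking trail. This is the trail stability of~\cite{FJTT,FJJT}. If no agent both buys and sells, a blocking trail is a single contract, and we obtain pairwise stability.

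A set $X\subseteq E$ is a \emph{stable trade set} if it is the set of trades of some stable outcome. The \emph{stable trade polytope} $P_{Gf}\subseteq\R^E$ is the convex hull of the incidence vectors of these sets.

In algorithmic statements, valuations are given by value oracles. We call an algorithm \emph{strongly polynomial} if its number of oracle calls, arithmetic operations, comparisons, and roundings is polynomial in $m$.

\begin{theorem}[Hatfield et al.~\cite{HKNOW13}, Murota~\cite{MurotaVMI}]\label{thm:CE}
Let $(G,f)$ be a fully substitutable quasilinear trading network, and let $X^*\subseteq E$ maximize $\sum_v f_v(X^*\cap\delta(v))$. Then there are real prices $s\in\R^E$ at which $X^*\cap\delta(v)$ maximizes the utility of $v$, for every $v$. Such a set $X^*$ can be found in strongly polynomial time by valuated matroid intersection.
\end{theorem}

\subsection*{Box-total dual integrality and difference constraints}
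A rational system $Cx\le d$ is \emph{totally dual integral} if the dual of $\max\{c^\top x:Cx\le d\}$ has an integer optimum whenever $c$ is integer and the maximum is finite. It is \emph{box-TDI} if this stays true after adding any rational lower and upper bounds on some of the variables. The polyhedron it defines is then also called box-TDI. Systems with a totally unimodular matrix are box-TDI~\cite{Schrijver}. A polytope $P$ has the \emph{integer decomposition property} if, for every integer $k\ge1$, each integer point of $kP$ is a sum of $k$ integer points of $P$.

\begin{proposition}[Cook~\cite{Cook}]\label{prp:projection}
If $R\subseteq\R^{p}\times\R^{q}$ is a box-TDI polyhedron, then so is $\{x:(x,y)\in R\text{ for some }y\}$.
\end{proposition}

A \emph{difference constraint} has the form $\pi(i)-\pi(j)\le\gamma$, with $i,j\in\Omega\cup\{0\}$ and $\gamma\in\Z$. We regard it as an arc of length $\gamma$ from $j$ to $i$. A system of such constraints is totally unimodular, and it is feasible if and only if it has no directed cycle of negative length. A linear function can be optimized over its integer solutions in strongly polynomial time, by minimum-cost flow duality~\cite{Schrijver}.

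A nonempty set $L\subseteq\Z^\Omega$ is \emph{L$^\natural$-convex} if $(\pi-\alpha\one)\vee\rho$ and $\pi\wedge(\rho+\alpha\one)$ belong to $L$ for all $\pi,\rho\in L$ and all integers $\alpha\ge0$.

\begin{theorem}[Murota~{\cite[Chapter 5]{Murota}}]\label{thm:Lnat}
Let $L$ be a finite L$^\natural$-convex set, and let $\gamma(i,j)=\max\{\pi(i)-\pi(j):\pi\in L\}$. Then $L$ is the set of integer solutions of
\begin{equation}\label{sys:difference}
\pi(i)-\pi(j)\le\gamma(i,j)\qquad(i,j\in\Omega\cup\{0\},\ i\ne j).
\end{equation}
\end{theorem}

\section{Box-TDIness of the stable trade polytope}\label{sec:main}
In this section and the next, $(G,f)$ is a fully substitutable quasilinear trading network with integer prices and no ties. We first encode the stable trade sets by price vectors. We then show that these vectors form an L$^\natural$-convex set, and derive the polyhedral results.

\subsection{Quotes}
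Give each trade $e$ a seller's end $e^+$ and a buyer's end $e^-$. Let $\Omega$ be the set of these $2m$ ends, and identify $\delta(v)$ with the set $\Omega_v$ of ends at $v$. The function
\[
h(Y)=\sum_{v\in V}f_v\bigl((Y\cap\Omega_v)\triangle\delta^+(v)\bigr)\qquad(Y\subseteq\Omega)
\]
is M$^\natural$-concave, being a direct sum. Here $e^-\in Y$ means that the buyer chooses to buy, and $e^+\in Y$ means that the seller chooses \emph{not} to sell. Thus executing $X\subseteq E$ corresponds to
\[
\widehat X=\{e^-:e\in X\}\cup\{e^+:e\notin X\},
\]
which contains exactly one end of each trade.

For $\pi\in\R^\Omega$, suppose that the buyer of $e$ would pay $\pi(e^-)$ and its seller would receive $\pi(e^+)$. Up to a term independent of $Y$, the value $h(Y)-\pi(Y)$ is the sum of the utilities of the agents, and the utility of $v$ depends only on $Y\cap\Omega_v$. Since there are no ties, $h-\pi$ has a unique maximizer $D(\pi)$ for every $\pi\in\Z^\Omega$.

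Define the affine map $x:\R^\Omega\to\R^E$ by
\[
x_e(\pi)=1+\pi(e^+)-\pi(e^-).
\]
We call $\pi\in\Z^\Omega$ a \emph{quote} if there is $X\subseteq E$ with $x(\pi)=\chi^X$ and $D(\pi)=\widehat X$. Let $L$ be the set of all quotes.

\begin{lemma}\label{lem:quotes}
A set $X\subseteq E$ is a stable trade set if and only if $\chi^X=x(\pi)$ for some $\pi\in L$.
\end{lemma}
\begin{proof}
Let $\pi\in L$ with $x(\pi)=\chi^X$, and let $\A$ execute each $e\in X$ at the price $\pi(e^+)=\pi(e^-)$. At the prices $\pi$, the unique best set of trades of each agent $v$ is $X\cap\delta(v)$. Hence $\A$ is individually rational. Moreover, an agent accepts a nonempty set of new contracts only if one of their prices is strictly better for it than the price in $\pi$.

Suppose that $(e_1,t_1),\dots,(e_r,t_r)$ is a blocking trail. The first seller requires $t_1>\pi(e_1^+)$, that is, $t_1\ge\pi(e_1^-)$. If $t_i\ge\pi(e_i^-)$ and $i<r$, then the buyer of $e_i$ requires $t_{i+1}>\pi(e_{i+1}^+)$, that is, $t_{i+1}\ge\pi(e_{i+1}^-)$. Therefore $t_r\ge\pi(e_r^-)$, and the last buyer does not accept. So $\A$ is stable.

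Conversely, let $\A$ be a stable outcome with trade set $X$. For $(e,t)\in\A$, set $\pi(e^+)=\pi(e^-)=t$. Call a contract \emph{offered} if it ends a sequence that satisfies all the conditions for a blocking trail, except possibly acceptance by the last buyer. Let $e\notin X$. For large $t$, the seller accepts $\{(e,t)\}$, so $(e,t)$ is offered. For very negative $t$, the buyer accepts $\{(e,t)\}$, so by stability $(e,t)$ is not offered. Let $\pi(e^-)$ be the least price at which $e$ is offered, and set $\pi(e^+)=\pi(e^-)-1$. Then $x(\pi)=\chi^X$.

Suppose that $D(\pi)\ne\widehat X$. By Proposition~\ref{prp:M}(ii), applied to each agent, some $v$ gains by adding at most one end to $\widehat X\cap\Omega_v$ and removing at most one. This change involves at most one purchase and at most one sale outside $X$. Let $N_0$ be the set of these new contracts, at the prices that $\pi$ gives to $v$. Let $N$ consist of those that lie in the best subset of $\A_v\cup N_0$. Then $v$ accepts $N$, and $N\ne\emptyset$ by individual rationality. A purchase in $N$ is offered, by the definition of $\pi$. So if $N$ contains a sale $(e,\pi(e^+))$, then this sale is offered too, contrary to the choice of $\pi(e^-)$. Otherwise $N$ consists of one offered purchase, which ends a blocking trail. Both cases are impossible, so $\pi\in L$.
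\end{proof}

\subsection{Convexity of the set of quotes}
The first three statements below are standard properties of gross substitutes. We include their short proofs. The fourth is used in Section~\ref{sec:algorithm}.

\begin{lemma}\label{lem:demand}
Let $\pi,\rho\in\Z^\Omega$, and let $\alpha\ge0$ be an integer.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\pi\le\rho$, $i\in D(\pi)$, and $\pi(i)=\rho(i)$, then $i\in D(\rho)$.
\item If $\pi\le\rho$, then $|D(\rho)|\le|D(\pi)|$.
\item $D(\pi+\alpha\one)\subseteq D(\pi)$.
\item If $\rho-\pi$ is at least $\alpha$ on $S\subseteq\Omega$ and at most $\alpha$ outside $S$, then $|D(\rho)\cap S|\le|D(\pi)\cap S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Y=D(\pi)$, $Z=D(\rho)$, and $d=\rho-\pi$. Suppose that \eqref{eq:exchange} holds for some $i\in(Y\setminus Z)\cup\{0\}$ and $j\in(Z\setminus Y)\cup\{0\}$, not both $0$. As the maximizers are unique,
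\[
h(Y)-h(Y-i+j)>\pi(i)-\pi(j),\qquad h(Z)-h(Z+i-j)>\rho(j)-\rho(i).
\]
Adding these inequalities and using \eqref{eq:exchange} gives $d(i)>d(j)$.

Every $i\in Y\setminus Z$ belongs to such a pair. If $d\ge0$, it follows that $d(i)>0$, which proves (a). If $|Z|>|Y|$, Proposition~\ref{prp:M}(i) gives such a pair with $i=0$, so $d(j)<0$. This proves (b). Every $j\in Z\setminus Y$ also belongs to such a pair. For $d=\alpha\one$ this would give $d(i)>\alpha$, which proves (c).

For (d), let $\sigma=\rho\wedge(\pi+\alpha\one)$. It agrees with $\pi+\alpha\one$ on $S$, so $D(\sigma)\cap S\subseteq D(\pi+\alpha\one)\subseteq D(\pi)$ by (a) and (c). It agrees with $\rho$ outside $S$, so $D(\sigma)\setminus S\subseteq D(\rho)$ by (a). Since $|D(\rho)|\le|D(\sigma)|$ by (b), we obtain $|D(\rho)\cap S|\le|D(\sigma)\cap S|\le|D(\pi)\cap S|$.
\end{proof}

We use a price version of the monotone operators of~\cite{Fleiner,HM,Ostrovsky}. Define $T:\Z^\Omega\to\Z^\Omega$ by
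\[
T(\pi)(e^+)=\pi(e^-)+\chi^{D(\pi)}(e^-)-1,\qquad
T(\pi)(e^-)=\pi(e^+)+\chi^{D(\pi)}(e^+).
\]
The equation $T(\pi)=\pi$ says that $\chi^{D(\pi)}(e^-)=x_e(\pi)$ and $\chi^{D(\pi)}(e^+)=1-x_e(\pi)$ for all $e$. Hence the fixed points of $T$ are exactly the quotes. By Lemma~\ref{lem:demand}(a), the map $\pi\mapsto\pi+\chi^{D(\pi)}$ is order-preserving on $\Z^\Omega$, and therefore so is $T$. Summing over all ends gives
\begin{equation}\label{eq:sum}
\one^\top\bigl(T(\pi)-\pi\bigr)=|D(\pi)|-m.
\end{equation}

\begin{theorem}\label{thm:convex}
In a fully substitutable quasilinear trading network with integer prices and no ties, the set $L$ of quotes is nonempty, finite, and L$^\natural$-convex.
\end{theorem}
\begin{proof}
Let $K$ be an integer larger than all the numbers $|h(Y+i)-h(Y)|$. Then $i\notin D(\pi)$ if $\pi(i)\ge K$, and $i\in D(\pi)$ if $\pi(i)\le-K$. In a quote, the two prices of a trade differ by at most one, and exactly one of its ends lies in $D(\pi)$. Hence $L\subseteq[-K,K]^\Omega$. Also, $T(-K\one)\ge-K\one$ and $T(K\one)\le K\one$. The iterates of $T$ starting at $-K\one$ are thus nondecreasing and bounded, and they reach a fixed point.

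Let $\pi,\rho\in L$, and let $\alpha\ge0$ be an integer. By Lemma~\ref{lem:demand}(c),
\[
T(\pi-\alpha\one)\ge T(\pi)-\alpha\one=\pi-\alpha\one,\qquad
T(\rho+\alpha\one)\le T(\rho)+\alpha\one=\rho+\alpha\one.
\]
Put $\sigma=(\pi-\alpha\one)\vee\rho$. Since $T$ is order-preserving, $T(\sigma)\ge T(\pi-\alpha\one)\vee T(\rho)\ge\sigma$. On the other hand, $\sigma\ge\rho$, so $|D(\sigma)|\le|D(\rho)|=m$ by Lemma~\ref{lem:demand}(b). Now \eqref{eq:sum} forces $T(\sigma)=\sigma$.

Similarly, $\tau=\pi\wedge(\rho+\alpha\one)$ satisfies $T(\tau)\le T(\pi)\wedge T(\rho+\alpha\one)\le\tau$ and $|D(\tau)|\ge|D(\pi)|=m$. Hence $T(\tau)=\tau$.
\end{proof}

\subsection{The polytope}
From now on, $\gamma$ is the function that Theorem~\ref{thm:Lnat} associates with $L$, and $Q\subseteq\R^\Omega$ is the polytope defined by \eqref{sys:difference}. Total unimodularity gives $Q=\operatorname{conv}(L)$. By Lemma~\ref{lem:quotes},
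\begin{equation}\label{eq:image}
P_{Gf}=x(Q).
\end{equation}
This representation is of the same kind as that of the coflow polyhedra of Cameron and Edmonds~\cite{CE}.

Let $k\ge1$ be an integer, and let $\ell\in(\Z\cup\{-\infty\})^E$ and $u\in(\Z\cup\{+\infty\})^E$ satisfy $\ell\le u$. A \emph{$(k,\ell,u)$-family} is a list of $k$ stable trade sets, possibly with repetitions, in which each trade $e$ occurs at least $\ell_e$ and at most $u_e$ times. Consider the following difference constraints on $\Pi\in\R^\Omega$, where infinite bounds are omitted:
\begin{equation}\label{sys:family}
\left\{\begin{array}{ll}
\Pi(i)-\Pi(j)\le k\,\gamma(i,j) & (i,j\in\Omega\cup\{0\},\ i\ne j),\\
\ell_e\le k+\Pi(e^+)-\Pi(e^-)\le u_e & (e\in E).
\end{array}\right.
\end{equation}

\begin{lemma}\label{lem:rounding}
The integer solutions $\Pi$ of \eqref{sys:family} are exactly the sums of $k$ quotes whose trade sets form a $(k,\ell,u)$-family. In this family, $e$ occurs $k+\Pi(e^+)-\Pi(e^-)$ times.
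\end{lemma}
\begin{proof}
A sum $\Pi$ of $k$ quotes satisfies the first line of \eqref{sys:family}, and the number of occurrences of $e$ follows from the definition of $x$. Conversely, let $\Pi$ be an integer solution. For $t=0,\dots,k-1$, set $\pi_t(i)=\lfloor(\Pi(i)+t)/k\rfloor$, which agrees with $\pi_t(0)=0$. These vectors sum to $\Pi$. Each of them satisfies \eqref{sys:difference} because $\gamma$ is integer, so each is a quote.
\end{proof}

\begin{theorem}\label{thm:main}
The stable trade polytope of a fully substitutable quasilinear trading network with integer prices and no ties is box-TDI and has the integer decomposition property.
\end{theorem}
\begin{proof}
Add to \eqref{sys:difference} the variables $x_e$ and the equations $x_e-\pi(e^+)+\pi(e^-)=1$ for $e\in E$. In the columns of $\pi$, every row has at most one entry $1$ and at most one entry $-1$, and all other entries are zero. The columns of $x$ are unit vectors. The matrix is therefore totally unimodular, and the system is box-TDI. By \eqref{eq:image}, its projection onto the variables $x$ is $P_{Gf}$, which is box-TDI by Proposition~\ref{prp:projection}.

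Let $z$ be an integer point of $kP_{Gf}$, and choose $\pi\in Q$ with $x(\pi)=z/k$. Then $k\pi$ solves \eqref{sys:family} with $\ell=u=z$. By total unimodularity, this system has an integer solution. Lemma~\ref{lem:rounding} gives $k$ stable trade sets whose incidence vectors sum to $z$.
\end{proof}

The same system yields packing and covering theorems of the form known for the bases of a matroid.

\begin{corollary}\label{cor:hoffman}
Under the assumptions of Theorem~\ref{thm:main}, let $\mathcal X$ be the collection of stable trade sets. A $(k,\ell,u)$-family exists if and only if
\[
\ell(I)-u(J)\le k\max_{X\in\mathcal X}\bigl(|X\cap I|-|X\cap J|\bigr)\qquad\text{for all disjoint }I,J\subseteq E.
\]
In particular:
\begin{enumerate}[label=(\roman*),nosep]
\item there is a list of $k$ pairwise disjoint stable trade sets if and only if $|J|\ge k\min_{X\in\mathcal X}|X\cap J|$ for all $J\subseteq E$;
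\item a set $F\subseteq E$ can be covered by $k$ stable trade sets if and only if $|I|\le k\max_{X\in\mathcal X}|X\cap I|$ for all $I\subseteq F$.
\end{enumerate}
\end{corollary}
\begin{proof}
Necessity follows by summing over the members of a family. If no family exists, then \eqref{sys:family} has a simple directed cycle of negative length. Let $I$ and $J$ be the sets of trades whose lower and upper bounds, respectively, lie on this cycle. They are disjoint, since the two bounds on $e$ form a cycle of length $u_e-\ell_e\ge0$. Let $k\Gamma$ be the total length of the remaining arcs of the cycle. Then
\[
k\Gamma+\bigl(k|I|-\ell(I)\bigr)+\bigl(u(J)-k|J|\bigr)<0.
\]
The left-hand sides of the constraints along a cycle sum to zero. So for a quote with trade set $X$, summing the inequalities \eqref{sys:difference} of the remaining arcs gives $|X\cap I|-|X\cap J|\le\Gamma+|I|-|J|$. Hence $I$ and $J$ violate the condition.

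For (i), take $\ell=-\infty$ and $u=\one$. For (ii), take $u=+\infty$, and let $\ell$ be $1$ on $F$ and $-\infty$ elsewhere.
\end{proof}

\section{Computing the stable trade polytope}\label{sec:algorithm}
To use \eqref{eq:image} in an algorithm, we need the numbers $\gamma(i,j)$. Iterating $T$ over the whole price range is too slow, but it works inside a small box. We show that a suitable box can be located from a competitive equilibrium.

\begin{lemma}\label{lem:box}
Given $\lambda\le\mu$ in $\Z^\Omega$, one can decide whether there is a quote $\rho$ with $\lambda\le\rho\le\mu$ using at most $\|\mu-\lambda\|_1+1$ evaluations of $D$.
\end{lemma}
\begin{proof}
Start from $\pi=\lambda$, and replace $\pi$ by $\pi\vee T(\pi)$ until $\pi\not\le\mu$ or $T(\pi)\le\pi$. Each replacement increases some coordinate, which gives the bound. Answer yes if the final vector is a quote in the box.

Suppose that the box contains a quote $\rho$. Since $T$ is order-preserving, every iterate is at most $\rho$. The process thus stops with $T(\pi)\le\pi\le\rho$. By Lemma~\ref{lem:demand}(b), $|D(\pi)|\ge|D(\rho)|=m$, so $T(\pi)=\pi$ by \eqref{eq:sum}, and the answer is yes.
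\end{proof}

Let $X^*$ and $s$ be as in Theorem~\ref{thm:CE}, put $Y^*=\widehat{X^*}$, and define
\[
W=\bigl\{\rho\in\Z^\Omega: D(\rho)=Y^*\text{ and }|\rho(e^+)-\rho(e^-)|\le1\text{ for all }e\in E\bigr\}.
\]
The members of $W$ need not be quotes, and $X^*$ need not be stable. The set $W$ is finite, for the same reason as $L$. It is also nonempty. Indeed, $Y^*$ is a maximizer when both ends of each trade $e$ have price $s_e$. It remains one when these prices are rounded down on $Y^*$ and up elsewhere. Finally, by Proposition~\ref{prp:M}(ii), the condition $D(\rho)=Y^*$ is equivalent to
\[
\rho(i)-\rho(j)\le\bigl\lfloor h(Y^*)-h(Y^*-i+j)\bigr\rfloor\qquad\bigl(i\in Y^*\cup\{0\},\ j\in(\Omega\setminus Y^*)\cup\{0\}\bigr).
\]
Thus $W$ is the set of integer solutions of an explicit system of difference constraints.

The next lemma follows the pattern of the proximity theorem of Cook, Gerards, Schrijver, and Tardos~\cite{CGST}.

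\begin{lemma}\label{lem:proximity}
If $\rho$ maximizes a linear function over $W$, then some maximizer $\pi$ of the same function over $L$ satisfies $\|\pi-\rho\|_\infty\le4m$.
\end{lemma}
\begin{proof}
Among the maximizers over $L$, choose $\pi$ with $\|\pi-\rho\|_1$ minimum, and suppose that $\|\pi-\rho\|_\infty>4m$. Write $\{\pi,\rho\}=\{\sigma,\tau\}$ so that $d=\sigma-\tau$ has an entry larger than $4m$. List $0$ and the positive entries of $d$ in increasing order. As $d$ has only $2m$ entries, two consecutive numbers in the list differ by at least $3$. So there is an integer $\alpha\ge0$ such that $S=\{i\in\Omega:d(i)>\alpha\}$ is nonempty and $d\ge\alpha+3$ on $S$.

For every trade $e$ we have $|d(e^+)-d(e^-)|\le2$, so $S$ contains both ends of $e$ or neither. Therefore $|D(\sigma)\cap S|=|D(\tau)\cap S|=|S|/2$. Lemma~\ref{lem:demand}(d), applied to the pairs $(\tau,\sigma-\chi^S)$ and $(\tau+\chi^S,\sigma)$, gives
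\[
|D(\sigma-\chi^S)\cap S|\le|S|/2\le|D(\tau+\chi^S)\cap S|.
\]
When the prices rise from $\sigma-\chi^S$ to $\sigma$, the cost of $D(\sigma-\chi^S)$ thus rises by no more than that of $D(\sigma)$. Hence $D(\sigma-\chi^S)$ maximizes $h-\sigma$, and it equals $D(\sigma)$. Likewise, when the prices fall from $\tau+\chi^S$ to $\tau$, the cost of $D(\tau+\chi^S)$ falls by at least as much as that of $D(\tau)$. Hence $D(\tau+\chi^S)=D(\tau)$.

Adding $\pm\chi^S$ does not change the difference between the two prices of any trade. Consequently, moving $\pi$ and $\rho$ towards each other by $\chi^S$ produces vectors $\pi'\in L$ and $\rho'\in W$ with $\pi'+\rho'=\pi+\rho$. The objective value of $\rho'$ is at most that of $\rho$, so $\pi'$ is a maximizer over $L$. It is closer to $\rho$ than $\pi$ is, a contradiction.
\end{proof}

\begin{theorem}\label{thm:algorithm}
For a fully substitutable quasilinear trading network with integer prices and no ties, given by value oracles, the system \eqref{sys:difference} can be computed in strongly polynomial time. It gives an extended formulation of $P_{Gf}$ with $2m$ variables and $O(m^2)$ inequalities.
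\end{theorem}
\begin{proof}
Compute $X^*$ by Theorem~\ref{thm:CE}, and write down the constraints defining $W$. Fix distinct $i,j\in\Omega\cup\{0\}$, and find $\rho\in W$ maximizing $\rho(i)-\rho(j)$. By Lemma~\ref{lem:proximity}, $\gamma(i,j)$ is attained by a quote $\pi$ with $\rho-4m\one\le\pi\le\rho+4m\one$. In this box, the pair $(\pi(i),\pi(j))$ has at most $(8m+1)^2$ possible values. Each value defines a smaller box, which Lemma~\ref{lem:box} tests with $O(m^2)$ evaluations of $D$. All the numbers $\gamma(i,j)$ are therefore found with $O(m^6)$ evaluations of $D$, each performed by the greedy algorithm.
\end{proof}

\begin{corollary}\label{cor:optimization}
Under the assumptions of Theorem~\ref{thm:algorithm}, given rational costs on the trades, one can find in strongly polynomial time a $(k,\ell,u)$-family of minimum total cost, or decide that none exists. In particular, this applies to a single stable trade set of minimum cost.
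\end{corollary}
\begin{proof}
By Lemma~\ref{lem:rounding}, it suffices to minimize a linear function over the integer solutions of \eqref{sys:family}. In the proof of that lemma, each coordinate of $\pi_t$ changes at most once as $t$ increases. So the family has at most $2m+1$ distinct members, which we output with their multiplicities.
\end{proof}

\section{Popular matching polytopes}\label{sec:popular}
Let $G=(A,B;E)$ be a simple bipartite graph in which each vertex $v$ strictly ranks its incident edges and has an integer capacity $b(v)\ge1$. A \emph{$b$-matching} is a set of edges with at most $b(v)$ of them at each $v$. It is \emph{perfect} if equality holds everywhere.

When $b=\one$, each vertex compares two matchings by the edge it receives, and likes being unmatched least. A matching \emph{beats} another if it is preferred by more vertices, and is \emph{popular} if no matching beats it. A popular matching is \emph{dominant} if it beats every larger matching. A \emph{popular maximum matching} is a maximum matching that no maximum matching beats.

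For general $b$, let $M$ and $M'$ be perfect $b$-matchings. Each vertex pairs its edges in $M\setminus M'$ with its edges in $M'\setminus M$ in the way least favorable to $M$, and casts one vote for the better edge of each pair. We call $M$ a \emph{popular perfect $b$-matching} if it loses this vote to no perfect $b$-matching $M'$~\cite{KM}.

These families have known characterizations by levels. Fix an integer $q\ge1$, and consider the pairs $(e,t)$ of an edge and a \emph{level} $t\in\{0,\dots,q-1\}$. Vertices of $A$ prefer lower levels, vertices of $B$ prefer higher levels, and within a level all vertices use their original rankings. Call a $b$-matching $M$ \emph{$q$-stable} if its edges can be given levels so that no pair $(e,t)$ with $e\notin M$ is wanted by both endpoints of $e$. Here a vertex \emph{wants} a pair if it has spare capacity or prefers the pair to one that it holds. The sources of the next theorem express this condition as stability in an auxiliary graph with $q$ copies of each edge.

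\begin{theorem}\label{thm:levels}
In a bipartite graph with strict preferences, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For $b=\one$, the dominant matchings are the $2$-stable matchings (Cseh and Kavitha~\cite{CK}; see also~\cite{FK}).
\item For $b=\one$, the popular maximum matchings are the $|A|$-stable matchings (Kavitha~\cite{Kavitha}).
\item If a perfect $b$-matching exists, the popular perfect $b$-matchings are the $b(A)$-stable $b$-matchings (Kavitha and Makino~\cite{KM}).
\end{enumerate}
\end{theorem}

We now interpret levels as prices.

\begin{lemma}\label{lem:levels}
For every $q\ge1$, the $q$-stable $b$-matchings are the stable trade sets of a fully substitutable quasilinear trading network with integer prices and no ties.
\end{lemma}
\begin{proof}
Discard isolated vertices and direct the edges from $B$ to $A$. Let $r_v(e)\ge1$ be the position of $e$ in the ranking of $v$. Put $c_v=q-1$ for $v\in A$ and $c_v=0$ for $v\in B$, and define
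\[
f_v(X)=\sum_{e\in X}\bigl(c_v+2^{-r_v(e)}\bigr)-q\max\{0,|X|-b(v)\}.
\]
Up to a constant, both $f_v(Y)$ and $f_v(\delta(v)\setminus Y)$ are sums of a linear function and a concave function of $|Y|$. Hence the network is fully substitutable. Distinct sets have values with distinct fractional parts, so there are no ties.

Ignoring the penalty term, a contract $(e,t)$ gives its buyer $v$ the surplus $q-1-t+2^{-r_v(e)}$, and its seller $w$ the surplus $t+2^{-r_w(e)}$. An agent never keeps a contract of negative surplus. So every contract in an individually rational outcome, and every blocking contract, has $0\le t\le q-1$.

For these prices, all surpluses lie strictly between $0$ and $q$, and they order the contracts as the level preferences do. Each contract beyond capacity incurs the penalty $q$. Thus $v$ keeps the best $b(v)$ of the contracts available to it, or all of them if there are fewer. It follows that the individually rational outcomes are the $b$-matchings with levels, and that a vertex accepts a new contract with $0\le t\le q-1$ exactly when it wants the corresponding pair.
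\end{proof}

Combining Lemma~\ref{lem:levels} with Theorems~\ref{thm:main} and~\ref{thm:levels} gives the following.

\begin{corollary}\label{cor:popular}
In a bipartite graph with strict preferences, each of the following families has a convex hull that is box-TDI and has the integer decomposition property: the dominant matchings, the popular maximum matchings, and, if a perfect $b$-matching exists, the popular perfect $b$-matchings. Corollaries~\ref{cor:hoffman} and~\ref{cor:optimization} apply to each of these families.
\end{corollary}

With $q=1$ we obtain the same conclusions for stable $b$-matchings, and for $b=\one$ we recover the box-TDIness of the stable marriage polytope~\cite{BL}. In a complete bipartite graph, every popular matching is maximal, hence maximum, and hence dominant. So in that case Corollary~\ref{cor:popular} covers the polytope of all popular matchings.

\section{Concluding remarks}
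We showed that, for fully substitutable quasilinear preferences without ties, the stable trade sets at integer prices are encoded by one system of difference constraints. The absence of ties matters for optimization. If ties are allowed and blocking requires a strict gain, the construction of Lemma~\ref{lem:levels} with $q=1$ models weakly stable matchings, and finding a largest one is NP-hard~\cite{MIIMM}.

Our proof also relies on Lemma~\ref{lem:demand}(c): a uniform increase of the prices creates no new demand. This property can fail under income effects, or when prices have floors or caps. It remains to determine which restrictions on the prices preserve box-TDIness. Another question is whether the facets of the stable trade polytope can be read directly from the valuations, in the way that Rothblum's inequalities are read from the preference lists.

\end{document}
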